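\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\1}{{\bm 1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\half}{\tfrac{1}{2}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Sample Compression Conjecture Fails for Real-Valued Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many training examples a boosted predictor has to remember. If the weak learner is online, a number linear in its sample complexity is enough. The sample compression conjecture makes the same prediction for batch learning. We show that the prediction is false for real-valued (confidence-rated) hypotheses. For every scale $\eta>0$ there is an $\alpha>0$ and there are classes of fat-shattering dimension less than $d$ at scale $\eta$ for which every compression scheme must retain more than $d^{1+\alpha}$ examples. This holds even if all labels in the sample are $0$ or $1$, the reconstruction is improper, and any finite amount of side information is allowed. The same classes show that replacing confidence-rated hypotheses by Boolean ones can increase the dimension by a polynomial factor. The conjecture for Boolean classes remains open.
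\end{abstract}

\section{Introduction}

A boosting algorithm builds its predictor from the examples it passes to its weak learners, and can forget all the others. Boosting is therefore a form of \emph{sample compression} in the sense of \citet{LW86}. If the weak learner needs $d$ examples to obtain a constant edge, then boost-by-majority represents a training set of size $m$ by $O(d\log m)$ of its members \citep{Freund95}.

The dependence on $m$ disappears in the online setting. \citet{BKL15} describe a weak online learner by an edge $\gamma$ and an excess loss $S$, and they identify the ratio $S/\gamma$ as the quantity that governs the sample complexity of online boosting. A standard argument, recalled in Section~\ref{subsec:online}, turns such a learner into a compression scheme that retains $2S/\gamma$ examples, however large the training set is.

Whether batch learning admits the same linear conversion is a long-standing question. The \emph{sample compression conjecture} of \citet{FW95} says that a Boolean class of VC dimension $d$ has a scheme of size $O(d)$. The known general schemes are all based on boosting. \citet{MY16} obtained size $2^{O(d)}$, and \citet{Cai26} recently obtained $O(d^2\log^2 d)$.

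Boosting is commonly applied to real-valued hypotheses, whose values express confidence \citep{SS99}. The sample complexity of such a class is governed by its fat-shattering dimension. \citet{HKS19} extended the scheme of Moran and Yehudayoff to this setting. For a fixed accuracy their scheme has size $2^{O(d)}$, where $d$ is the fat-shattering dimension at a sufficiently small constant scale; see also \citet{AHKS24} and \citet{AHR25}. So real-valued classes have compression schemes of bounded size, just as Boolean classes do. The real-valued form of the conjecture asks whether the size can be linear in $d$, as it is for large-margin halfspaces by the Perceptron algorithm.

We show that it cannot: some classes need $d^{1+\alpha}$ examples. The lower bound is robust in three respects.
\begin{enumerate}
\itemsep1pt
\item It applies to every scheme. The reconstruction may be an arbitrary function, it need not be stable or efficient, and it may use any finite amount of side information.
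\item The dimension may be measured at an arbitrarily small constant scale, while the scheme only has to tell the label $0$ from the label $1$.
\item The gap is polynomial, so bounds of the form $d\cdot\mathrm{polylog}(d)$ fail as well. It also holds for convex classes, that is, for classes of weighted votes.
\end{enumerate}
Table~\ref{tab:results} places the result among the known bounds.

\begin{table}[t]
\caption{Number of retained examples at fixed accuracy. Here $m$ is the sample size, and $d$ is the VC dimension or the fat-shattering dimension at a small constant scale.}
\label{tab:results}
\begin{center}
\begin{tabular}{|l|c|l|}
\hline
Setting & Retained examples & Source \\
\hline
Weak online learner & $O(S/\gamma)$ & standard (Lemma~\ref{lem:online}) \\
Boolean or real-valued class & $O(d\log m)$ & \citet{Freund95} \\
Boolean class & $O(d^2\log^2 d)$ & \citet{Cai26} \\
Real-valued class & $2^{O(d)}$ & \citet{HKS19} \\
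\hline
Real-valued class & more than $d^{1+\alpha}$ & Theorem~\ref{thm:main} \\
\hline
\end{tabular}
\end{center}
\end{table}

Earlier lower bounds are of two kinds. Some restrict the scheme: stable schemes can need $\Omega(d^2)$ examples \citep{HS26}, and proper schemes can need $2^{\Omega(d)}$ \citep{Proper27}. Others concern settings in which bounded compression fails altogether, such as partial classes \citep{AHHM21}, infinitely many labels \citep{Pab24}, and list learning \citep{HMW24}. To our knowledge, no superlinear lower bound was known for unrestricted schemes at the small scales where the theorem of \citet{HKS19} applies.

Our construction starts from a family of samples in which any $k$ examples are jointly blind to some piece of information that decides another label. A Ramsey argument shows that these samples cannot be compressed to $k$ examples. The difficulty is to fit them with a class of dimension much smaller than $k$, which no Boolean class can do. We let the confidence of a hypothesis in an instance fade very slowly, through a sequence of levels. We then prove that a short description of the hypothesis determines, up to one level, its confidence in every member of a given list of instances.

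Several ingredients are borrowed. The tournaments are those of \citet{Erdos63}. Ramsey arguments were applied to compression by \citet{DMY16}, and we remove shared randomness by the method of \citet{Newman91}. We also recall slowly decaying profiles, combined with descriptions through a few anchor points, from work on the duality of metric entropy, and we claim no priority for that general device.

\section{Setup and Main Result}\label{sec:setup}

Let $\X$ be a domain and $\F\subseteq[0,1]^{\X}$ a class of hypotheses. A sample $U=((x_1,y_1),\ldots,(x_m,y_m))$ is \emph{realizable} if some $f\in\F$ has $f(x_i)=y_i$ for all $i$.

A \emph{compression scheme} consists of two maps. The compressor maps a realizable sample $U$ to a subsequence of $U$, the \emph{retained} examples, and to a message. The message belongs to a finite set that may depend arbitrarily on $\F$ and $m$. The reconstructor maps the retained examples and the message to a function $h:\X\to\R$. We require only that
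\begin{equation}\label{eq:reconstruct}
|h(x_i)-y_i|<\half \qquad\text{for } i=1,\ldots,m .
\end{equation}
The uniformly $\epsilon$-approximate schemes of \citet{HKS19} satisfy \eqref{eq:reconstruct} for every $\epsilon<\half$.

Points $x_1,\ldots,x_n$ are \emph{$\eta$-shattered} if there are numbers $r_1,\ldots,r_n$ such that for every $\sigma\in\{-1,1\}^n$ some $f\in\F$ has $\sigma_i(f(x_i)-r_i)\geq\eta$ for all $i$. The \emph{fat-shattering dimension} $\fat_\eta(\F)$ is the largest such $n$. We control it through the worst-case Rademacher complexity
\[
\Rad_n(\F)=\sup_{x_1,\ldots,x_n}\ \E_\sigma \sup_{f\in\F}\frac1n\sum_{i=1}^n\sigma_i f(x_i),
\]
where $\sigma$ is uniform on $\{-1,1\}^n$. If some $n$ points are $\eta$-shattered, then $\Rad_n(\F)\geq\eta$.

\begin{theorem}\label{thm:main}
Let $\eta\in(0,\half)$ and $\alpha=\half\cdot 5^{-\lceil 2/\eta\rceil}$. For every sufficiently large integer $d$ there is a class $\F\subseteq[0,1]^{\X}$ with the following properties.
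\begin{enumerate}
\itemsep1pt
\item[(a)] $\Rad_n(\F)<\eta$ for all $n\geq d$. In particular, $\fat_\eta(\F)<d$.
\item[(b)] Every compression scheme for $\F$ retains more than $d^{1+\alpha}$ examples on some realizable sample with labels in $\{0,1\}$.
\item[(c)] Every Boolean class that realizes all the $\{0,1\}$-labeled realizable samples of $\F$ has VC dimension more than $d^{1+\alpha}$.
\end{enumerate}
\end{theorem}

Passing to the convex hull of $\F$ leaves $\Rad_n$ unchanged and keeps realizable samples realizable. The theorem therefore holds for a convex class too.

\subsection{Weak Learners and Retained Examples}\label{subsec:online}

Fix a family of $\{0,1\}$-labeled samples. Following \citet{BKL15}, say that an online learner has edge $\gamma$ and excess loss $S$ if, on every sequence of $T$ examples taken from one of these samples, it makes at most $(\half-\gamma)T+S$ mistakes with probability at least $1-\delta$. The next lemma is the mistake-bound compression scheme of \citet{FW95}, applied to such a learner.

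\begin{lemma}\label{lem:online}
If there is a weak online learner with edge $\gamma$, excess loss $S$ and $\delta\leq\gamma/2$, then the family has a compression scheme that retains at most $2S/\gamma$ examples.
\end{lemma}
\begin{proof}
For a sequence of examples, let $h(x)$ be the label that the learner is more likely to predict on $x$ after that sequence, with ties broken in a fixed way. Start with the empty sequence. As long as $h$ errs on some example of the sample, append that example. If the sequence reaches length $T$, then the learner errs on each of its members with probability at least $\half$. Hence $T/2\leq(\half-\gamma)T+S+\delta T$, so $T\leq 2S/\gamma$. The compressor retains the final sequence, using the message to record its order and repetitions.
\end{proof}

Theorem~\ref{thm:main} rules out a batch counterpart of this lemma, even for very accurate learners. Suppose that examples are drawn independently and that $y=f^*(x)\in\{0,1\}$ for some $f^*\in\F$. Then $|f(x)-y|=y+(1-2y)f(x)$. By symmetrization \citep[Lemma 26.2]{SSBD14}, any member of $\F$ that fits $d$ examples has expected absolute error at most $2\Rad_d(\F)<2\eta$. So $d$ examples give an expected edge of at least $\half-2\eta$. Yet no method of boosting this learner, black-box or otherwise, can always produce a consistent classifier determined by $d^{1+\alpha}$ examples and a message.

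\subsection{Discussion of the Scale}

It is essential that $\eta$ can be arbitrarily small. A partial Boolean class becomes a real-valued class if its undefined values are set to $\half$, and at scales above $\frac14$ this does not change its dimension. At those scales, lower bounds already follow from \citet{AHHM21}. They say nothing about small scales, where bounded compression is always possible. Theorem~\ref{thm:main} shows that for any accuracy $\epsilon<\half$ there is no choice of a scale $\eta(\epsilon)>0$ and a constant $C(\epsilon)$ for which $C(\epsilon)\,d^{1+o(1)}$ examples always suffice, where $d=\fat_{\eta(\epsilon)}(\F)$.

\section{Samples That Cannot Be Compressed}\label{sec:samples}

This section defines the domain and the hard samples. The class that realizes them is built in Section~\ref{sec:class}.

\subsection{Tables and Names}

Fix an integer $k\geq 1$. There is a tournament on a finite set $V$, with $|V|>k$, in which for every set of $k$ vertices some other vertex beats them all \citep{Erdos63}. Indeed, a random tournament fails to have this property with probability at most $\binom{|V|}{k}(1-2^{-k})^{|V|-k}$, which is less than $1$ for large $|V|$.

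We call the vertices \emph{names}. Let $\cP$ be the family of all $k$-element subsets of $V$. For each $P\in\cP$, fix a name $v(P)$ that beats every member of $P$. Note that $v(P)\notin P$.

A \emph{table} is a vector $t=(t_L)_{L\in\cP}$ of natural numbers. An \emph{instance} is a pair $x=(P,\tau)$, where $P\in\cP$ and
\[
\tau=\bigl(\tau_L:\ L\in\cP,\ v(P)\notin L\bigr)
\]
is a vector of natural numbers. The name of $x$ is $v(P)$. Thus an instance displays a table from which the entries indexed by sets containing its name have been removed. In particular, it always displays the entry $P$. Let $\X$ be the set of all instances.

Let $a$ and $b$ be tables with $a_L<b_L$ for all $L$. For $P\in\cP$, let $x_P^+$ be the instance $(P,\tau)$ in which every displayed entry is $\tau_L=a_L$. Let $x_P^-$ be the same instance with $\tau_P$ changed to $b_P$. The \emph{hard sample} $U(a,b)$ consists of the examples
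\[
(x_P^+,1)\quad\text{and}\quad(x_P^-,0)\qquad\text{for all }P\in\cP,
\]
listed in a fixed order. Every hard sample has size $2|\cP|$.

\subsection{The Lower Bound}

We use Ramsey's theorem: for every coloring of the $s$-element subsets of an infinite set with finitely many colors, there is an infinite subset all of whose $s$-element subsets have the same color.

\begin{theorem}\label{thm:lower}
No compression scheme satisfies \eqref{eq:reconstruct} on all hard samples while retaining at most $k$ examples from each.
\end{theorem}
\begin{proof}
Suppose that such a scheme exists. Enumerate $\cP$ as $L_1,\ldots,L_D$. Read each $2D$-element subset of $\N$, in increasing order, as $a_{L_1}<b_{L_1}<\cdots<a_{L_D}<b_{L_D}$. Color it by the positions of the examples retained from $U(a,b)$, together with the message. There are finitely many colors, so there is an infinite homogeneous set. Split its first $3D$ elements into consecutive triples $a_L<b_L<c_L$, one for each $L\in\cP$.

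The examples retained from $U(a,b)$ have at most $k$ names. Choose $P\in\cP$ containing all of them. Let $(a',b')$ agree with $(a,b)$ except that $(a'_P,b'_P)=(b_P,c_P)$. By homogeneity, the compressor retains the same positions and sends the same message on $U(a,b)$ and on $U(a',b')$. The instances at these positions have their names in $P$, so they do not display the entry $P$. They are therefore identical in the two samples, and so are their labels. Hence both samples are reconstructed as the same function $h$.

But the instance $x_P^-$ of $U(a,b)$ equals the instance $x_P^+$ of $U(a',b')$. On this instance, \eqref{eq:reconstruct} requires both $h<\half$ and $h>\half$.
\end{proof}

A Boolean class cannot realize the hard samples with small dimension. The proof of this fact is in Appendix~\ref{app:boolean}.

\begin{theorem}\label{thm:boolean}
If $\cH\subseteq\{0,1\}^{\X}$ realizes every hard sample, then its VC dimension exceeds $k$.
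\end{theorem}

\section{A Class of Small Dimension}\label{sec:class}

We now realize the hard samples with one real-valued hypothesis for each table. The hypothesis gives partial credit to an instance whose disagreements with the table can be hidden by a random set of names.

\subsection{Scores and Confidence Levels}

Let $t$ be a table, $x=(P,\tau)$ an instance, and $W\subseteq V$. We say that $t$ \emph{matches $x$ outside $W$} if
\[
t_L=\tau_L\qquad\text{for every } L\in\cP \text{ that is disjoint from } W\cup\{v(P)\}.
\]
This property is preserved when $W$ grows. From now on, a random set $W$ contains each name independently with probability $p=\frac{1}{2k}$. Define the \emph{score}
\[
Z(t,x)=\Pr_W\bigl[\,W\cap P=\emptyset\ \text{ and }\ t\text{ matches }x\text{ outside }W\,\bigr].
\]

Fix an integer $M\geq1$, put $\alpha=\half\cdot5^{-M}$, and assume $k\geq 2^{10/\alpha}$. Define thresholds by $z_1=k^{-\alpha}$ and $z_{u+1}=z_u^5$. Then
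\begin{equation}\label{eq:thresholds}
2^{-10}\geq z_1>z_2>\cdots>z_M=k^{-1/10}.
\end{equation}
Our class $\F_{k,M}$ consists of the functions
\[
f_t(x)=\frac1M\sum_{u=1}^M\1\{Z(t,x)\geq z_u\},
\]
where $t$ ranges over all tables. The value $f_t(x)$ depends on $t$ only through the equalities $t_L=\tau_L$. So the class has at most $(n+1)^{|\cP|}$ behaviors on any $n$ instances, and its dimension is finite at every scale.

\begin{lemma}\label{lem:realize}
The hypothesis $f_a$ realizes $U(a,b)$.
\end{lemma}
\begin{proof}
The table $a$ matches $x_P^+$ outside every $W$. Hence $Z(a,x_P^+)=(1-p)^k\geq\half$, and $f_a(x_P^+)=1$. The table $a$ disagrees with $x_P^-$ in the entry $P$. Since $v(P)\notin P$, it matches $x_P^-$ outside $W$ only if $W$ meets $P$. Hence $Z(a,x_P^-)=0$, and $f_a(x_P^-)=0$.
\end{proof}

\subsection{Anchors}

In this subsection and the next, fix instances $x_1,\ldots,x_n$, with $x_i=(P_i,\tau^i)$ and name $v_i=v(P_i)$. Also fix a number $z$ with
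\begin{equation}\label{eq:z}
k^{-1/10}\leq z\leq 2^{-10}.
\end{equation}
Note that \eqref{eq:z} implies $k\geq 2^{100}$.

For a table $t$, let $G_i$ be the event in the definition of $Z(t,x_i)$, and write $Z_i=\Pr[G_i]$. Call an index $j$ an \emph{anchor} for $W$ if $v_j\in W$ and $t$ matches $x_j$ outside $W$. An anchor displays the true entry $t_L$ for every $L$ disjoint from $W$. Thus a single anchor reveals which of the events $G_1,\ldots,G_n$ hold at $W$. Put
\[
Z_i'=\Pr_W\bigl[\,G_i\text{ holds and }W\text{ has an anchor}\,\bigr]\leq Z_i .
\]
Call the index $i$ \emph{isolated} if $Z_i\geq z$ but $Z_i'<4z^5$. The key fact is that isolated indices involve far fewer than $k$ names. This is where we use the antisymmetry of the tournament.

\begin{lemma}\label{lem:isolated}
For every table $t$, the isolated indices have fewer than $r=\lfloor z^2k/4\rfloor$ distinct names.
\end{lemma}
\begin{proof}
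By \eqref{eq:z} we have $r\geq z^2k/8$, and therefore
\begin{equation}\label{eq:r}
rz\geq 2\qquad\text{and}\qquad \frac{z^2}{16}\leq pr\leq\frac{z^2}{8}.
\end{equation}
Suppose that $I$ is a set of $r$ isolated indices with distinct names. Let $Y$ be the number of events $G_i$, $i\in I$, that hold. Then $\E Y\geq rz\geq 2$, so Jensen's inequality gives
\[
\sum_{\{i,j\}\subseteq I}\Pr[G_i\cap G_j]=\E\,\frac{Y(Y-1)}{2}\geq\frac{rz(rz-1)}{2}\geq\frac{r^2z^2}{4},
\]
where the sum is over unordered pairs of distinct indices. In each pair, exactly one name beats the other. Assign the pair to the index whose name is beaten. By averaging, there is an $i\in I$ for which the set $J=\{j\in I: v_j\text{ beats }v_i\}$ satisfies
\begin{equation}\label{eq:pairs}
\sum_{j\in J}\Pr[G_i\cap G_j]\geq\frac{rz^2}{4}.
\end{equation}
Since $v_i$ beats every member of $P_i$, we have $v_j\notin P_i$ for all $j\in J$.

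For $j\in J$, let $E_j$ be the event that $G_i$ holds and $j$ is an anchor. If $W\in G_i\cap G_j$, then $W\cup\{v_j\}\in E_j$: the enlarged set still avoids $P_i$, both matches are preserved, and it contains $v_j$. The law of $W\cup\{v_j\}$ is the law of $W$ conditioned on $v_j\in W$. Therefore
\[
\Pr[E_j]=p\,\Pr\bigl[W\cup\{v_j\}\in E_j\bigr]\geq p\,\Pr[G_i\cap G_j].
\]
For distinct $j,j'\in J$, the event $E_j\cap E_{j'}$ requires two specified distinct names to lie in $W$, so it has probability at most $p^2$. Bonferroni's inequality, \eqref{eq:pairs} and \eqref{eq:r} now give
\[
Z_i'\ \geq\ \Pr\Bigl[\,\bigcup_{j\in J}E_j\Bigr]\ \geq\ pr\cdot\frac{z^2}{4}-\frac{(pr)^2}{2}\ \geq\ pr\Bigl(\frac{z^2}{4}-\frac{z^2}{16}\Bigr)\ \geq\ \frac{3z^4}{256}\ \geq\ 4z^5 .
\]
The last step uses $z\leq 2^{-10}$. This contradicts the assumption that $i$ is isolated.
\end{proof}

\subsection{Separating Consecutive Levels}

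We next show that a short description of $t$ distinguishes the scores that are at least $z$ from those below $z^5$. Sampled anchors handle the indices that are not isolated. The isolated indices are handled one name at a time.

\begin{lemma}\label{lem:separate}
There is a family $\cC$ of subsets of $\{1,\ldots,n\}$, with $\ln|\cC|\leq 8zk\ln^2(4n)$, such that for every table $t$ some $C\in\cC$ satisfies
\begin{equation}\label{eq:sandwich}
\{i: Z(t,x_i)\geq z\}\ \subseteq\ C\ \subseteq\ \{i: Z(t,x_i)\geq z^5\}.
\end{equation}
\end{lemma}
\begin{proof}
For $\theta\in(0,1]$, a \emph{$\theta$-test} of an event draws $N(\theta)=\lceil 12\ln(4n)/\theta\rceil$ independent copies of $W$. It accepts if the event holds on at least $\theta N(\theta)/2$ of them. By the multiplicative Chernoff bounds, an event of probability at least $\theta$ is rejected with probability at most $e^{-\theta N(\theta)/8}$. An event of probability at most $\theta/4$ is accepted with probability at most $e^{-\theta N(\theta)/12}$. We call these two outcomes errors. Each test errs with probability at most $\frac1{4n}$.

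Let $N_1=N(4z^5)$ and $N_2=N(z)$. A \emph{seed} consists of two batches of independent copies of $W$, of sizes $N_1$ and $N_2$. Given a seed and a table $t$, put $i$ in $C$ if at least one of the following holds:
\begin{enumerate}
\itemsep1pt
\item[(i)] the $4z^5$-test on the first batch accepts the event ``$G_i$ holds and $W$ has an anchor'';
\item[(ii)] $v_i$ is the name of some isolated index, and the $z$-test on the second batch accepts $G_i$.
\end{enumerate}

\emph{Correctness.} Fix $t$. With probability at least $\half$, none of these at most $2n$ tests errs. Suppose that this is the case. An index with $Z_i\geq z$ satisfies (i) if it is not isolated, and satisfies (ii) if it is. An index with $Z_i<z^5$ has $Z_i'<z^5$ and $Z_i<z/4$, so it satisfies neither. Thus \eqref{eq:sandwich} holds.

\emph{Counting the sets for one seed.} Once the seed is fixed, $C$ is determined by the following record.
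\begin{itemize}
\itemsep1pt
\item For each $W$ in the first batch, an anchor for $W$, or a blank if there is none.
\item The names of the isolated indices, each specified by one index that has that name.
\item For each such name $v$ and each $W$ in the second batch, an index $j$ with $v_j=v$ such that $t$ matches $x_j$ outside $W$, or a blank if there is none.
\end{itemize}
Indeed, an anchor for $W$ determines all the events in (i) at $W$, and a blank means that they all fail. An index $j$ from the third item displays $t_L$ for every $L$ disjoint from $W\cup\{v\}$. It therefore determines whether $G_i$ holds at $W$ for every $i$ with $v_i=v$. Again, a blank means that all these events fail.

By Lemma~\ref{lem:isolated}, the record can be padded with blanks to a string of $N_1+r(N_2+1)$ symbols from an alphabet of size $n+1$. Using $N(\theta)\leq 13\ln(4n)/\theta$ and $z^{-5}\leq\sqrt{k}\leq zk$, we get
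\[
N_1+r(N_2+1)\ \leq\ \frac{13\ln(4n)}{4z^5}+\frac{z^2k}{4}\cdot\frac{14\ln(4n)}{z}\ \leq\ 7zk\ln(4n).
\]

\emph{Fixing the seeds.} As $t$ varies, the two nested sets on the left and right of \eqref{eq:sandwich} form at most $3^n$ different pairs. Choose one table for each pair that occurs, and draw $2n$ independent seeds. For each chosen table, the probability that all the seeds fail is at most $4^{-n}$. Since $3^n4^{-n}<1$, there is a choice of $2n$ seeds such that every pair is served by at least one of them. Let $\cC$ consist of all the sets $C$ that these seeds produce. Then
\[
\ln|\cC|\ \leq\ \ln(2n)+7zk\ln(4n)\ln(n+1)\ \leq\ 8zk\ln^2(4n). \qedhere
\]
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{theorem}\label{thm:rad}
Let $M\geq 1$, $\alpha=\half\cdot 5^{-M}$ and $k\geq 2^{10/\alpha}$. For every $n\geq1$,
\[
\Rad_n(\F_{k,M})\ \leq\ \frac1M+4\ln(4n)\sqrt{\frac{M\,k^{1-\alpha}}{n}} .
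\]
\end{theorem}
\begin{proof}
Fix $x_1,\ldots,x_n$. By \eqref{eq:thresholds}, Lemma~\ref{lem:separate} applies to each of $z_1,\ldots,z_M$. Let $\cC_1,\ldots,\cC_M$ be the resulting families. Let $\G\subseteq[0,1]^n$ consist of the vectors $g$ with
\[
g_i=\frac1M\sum_{u=1}^M\1\{i\in C_u\},\qquad\text{where } C_u\in\cC_u\text{ for each }u.
\]
Since every $z_u$ is at most $k^{-\alpha}$, we have $\ln|\G|\leq 8Mk^{1-\alpha}\ln^2(4n)$.

Given a table $t$, choose each $C_u$ as in \eqref{eq:sandwich}. Because $z_u^5=z_{u+1}$, the resulting vector satisfies
\[
f_t(x_i)\ \leq\ g_i\ \leq\ \frac1M\sum_{u=2}^{M+1}\1\{Z(t,x_i)\geq z_u\}\ \leq\ f_t(x_i)+\frac1M
\]
for every $i$. Massart's lemma \citep[Lemma 26.8]{SSBD14} states that a finite set $\G\subseteq[0,1]^n$ satisfies $\E_\sigma\max_{g\in\G}\frac1n\sum_i\sigma_ig_i\leq\sqrt{2\ln|\G|/n}$. Hence
\[
\E_\sigma\sup_t\frac1n\sum_{i=1}^n\sigma_if_t(x_i)\ \leq\ \frac1M+\sqrt{\frac{2\ln|\G|}{n}},
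\]
which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $M=\lceil 2/\eta\rceil$, $k=\lfloor d^{1+\alpha}\rfloor$ and $\F=\F_{k,M}$. For large $d$ we have $k\geq2^{10/\alpha}$. Moreover $k^{1-\alpha}\leq d^{1-\alpha^2}$, and $\ln(4n)/\sqrt n$ is decreasing for $n\geq2$. So for all $n\geq d$, Theorem~\ref{thm:rad} gives
\[
\Rad_n(\F)\ \leq\ \frac{\eta}{2}+4\sqrt{M}\,\ln(4d)\,d^{-\alpha^2/2}.
\]
The right side is less than $\eta$ for large $d$, which proves (a). By Lemma~\ref{lem:realize}, every hard sample is realizable. Since $k+1>d^{1+\alpha}$, parts (b) and (c) follow from Theorems~\ref{thm:lower} and~\ref{thm:boolean}.
\end{proof}

The scale may even tend to zero with $d$. Taking $M=\lfloor\frac14\log_5\ln d\rfloor$ in the same proof gives $\alpha\geq\half(\ln d)^{-1/4}$. We then obtain a class of dimension less than $d$ at a scale $O(1/\log\log d)$ that requires more than $d\exp(\half(\ln d)^{3/4})$ retained examples.

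Two questions remain. First, our exponent $\alpha$ is small and depends on the scale, while the upper bound of \citet{HKS19} is exponential. We do not know whether polynomial size always suffices at a fixed small scale. Second, we have not settled the conjecture for Boolean classes. Theorem~\ref{thm:boolean} shows that our lower bound of $k+1$ examples never exceeds the VC dimension of a Boolean class realizing the hard samples, so a Boolean counterexample would need a further idea.

\appendix

\section{Proof of Theorem~\ref{thm:boolean}}\label{app:boolean}

\begin{proof}
For each hard sample $U(a,b)$, fix a hypothesis $h_{a,b}\in\cH$ that realizes it. Enumerate $\cP$ as $L_1,\ldots,L_D$. A \emph{configuration} consists of such a pair $(a,b)$ and an instance $(P,\tau)$, with the property that all numbers used in the entry $L_s$ are smaller than all numbers used in the entry $L_{s+1}$, for every $s<D$. The \emph{shape} of the configuration is $(P,\pi)$. Here, for each displayed entry $L$, the symbol $\pi_L\in\{1,\ldots,5\}$ records which of the relations
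\[
\tau_L<a_L,\qquad \tau_L=a_L,\qquad a_L<\tau_L<b_L,\qquad \tau_L=b_L,\qquad \tau_L>b_L
\]
holds, numbered in this order.

A configuration is determined by its shape and the set of numbers it uses, and the size of this set depends only on the shape. Apply Ramsey's theorem successively, once for each of the finitely many shapes. This gives an infinite set of numbers and Boolean functions $\varphi_P$ such that
\[
h_{a,b}(P,\tau)=\varphi_P(\pi)
\]
for every configuration of shape $(P,\pi)$ whose numbers lie in that set. Split the first $5D$ numbers of the set into consecutive blocks of five, one for each entry. We use only these numbers, and in each block we call them $1,\ldots,5$ in increasing order.

Let $R_P\subseteq\cP$ be the set of entries on which $\varphi_P$ depends. Because $h_{a,b}$ realizes $U(a,b)$, the function $\varphi_P$ equals $1$ when every $\pi_L$ is $2$, and becomes $0$ when $\pi_P$ alone is changed to $4$. Hence $P\in R_P$, and the sets $R_P$ cover $\cP$. On the other hand, no member of $R_P$ contains $v(P)$. So $k$ or fewer of the sets $R_P$ never cover $\cP$: they all miss any $L\in\cP$ that contains the corresponding names $v(P)$.

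Take an inclusion-minimal cover $R_{P_1},\ldots,R_{P_q}$. Then $q>k$. By minimality, each $R_{P_i}$ contains an entry $K_i$ that lies in no other set of the cover. Choose a vector $\pi^i$ at which some change of the entry $K_i$ alone changes the value of $\varphi_{P_i}$. Define the instance $x_i=(P_i,\tau^i)$ by $\tau^i_{K_i}=3$, and $\tau^i_L=\pi^i_L$ for every other displayed entry $L$.

Consider the hypotheses $h_{a,b}$ with $(a_L,b_L)=(2,4)$ for all $L\notin\{K_1,\ldots,K_q\}$. In each such entry that $x_i$ displays, its shape has the symbol $\pi^i_L$. In the entry $K_i$, the choices
\[
(a_{K_i},b_{K_i})=(4,5),\ (3,4),\ (2,4),\ (2,3),\ (1,2)
\]
give the symbols $1,\ldots,5$ respectively. The entries $K_j$ with $j\neq i$ do not affect $\varphi_{P_i}$. Thus the choice made in the entry $K_i$ can give $x_i$ either label, whatever choices are made in the other entries $K_j$. It follows that $\cH$ shatters $x_1,\ldots,x_q$.
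\end{proof}

\end{document}
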